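# Strong Convergence from Stationary Strategies: a Sharp Condition for Successive Approximations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Preliminaries

This paper is about the convergence of successive approximations under the expected total return criterion. Van Hee, Hordijk and van der Wal [6] proved convergence from a weighted moment bound that must hold uniformly over all Markov strategies. We determine exactly for which log-concave weights stationary strategies suffice, and we find the resulting rate of convergence. No compactness or continuity is assumed.

We use the model of [6]. The state space $E$ is countable, and the action space $A$ carries a $\sigma$-field containing the one-point sets. The transition law $p(j|i,y)$ may be defective; the missing mass ends the process. The reward $r$ is real and measurable. The state and action at time $n$ are $X_n$ and $Y_n$.

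Let $M$ be the set of pure Markov strategies $R=(f_0,f_1,\dots)$, and let $S$ be the set of stationary strategies $\sigma$, *randomized ones included*. A pure stationary strategy is identified with its decision rule $f:E\to A$. As in [6], the supremum of the expected sum of $r^+$ is assumed finite. Put

$$v:=\sup_{R\in M}\mathbb E_R\sum_{k=0}^\infty r(X_k,Y_k),\qquad z:=\sup_{R\in M}\mathbb E_R\sum_{k=0}^\infty |r(X_k,Y_k)|,$$

$$v_n^s:=\sup_{R\in M}\mathbb E_R\Big[\sum_{k<n}r(X_k,Y_k)+s(X_n)\Big],\qquad v_n:=v_n^0 .$$

The model is *convergent* if $z<\infty$. We consider the scrap functions admitted in [6]: those with $\sup_R\mathbb E_Rs^+(X_n)<\infty$ for all $n$ and $\sup_R|\mathbb E_Rs(X_n)|\to0$. We call the model *stable* if $v_n^s\to v$ pointwise for all of them. Since

$$|v_n^s-v_n|\le\sup_{R\in M}|\mathbb E_Rs(X_n)|,\tag{1.1}$$

only $s=0$ has to be examined.

The main theorem of [6], theorem 2.3 there, states that the model is stable if it is *strongly convergent*, that is, if

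$$w_a:=\sup_{R\in M}\sum_{n=0}^\infty a_n\,|\mathbb E_Rr(X_n,Y_n)|<\infty\quad\text{for some } 1\le a_n\uparrow\infty .\tag{1.2}$$

The sequence $a$ may depend on the initial state. By theorem 2.4 of [6], a convergent model is strongly convergent if and only if the tails of $\sum_n|\mathbb E_Rr(X_n,Y_n)|$ tend to zero uniformly in $R\in M$.

Van der Wal [12] developed this theory further. Schäl [10] needs only a one-sided tail condition, but adds compactness and continuity. Whittle [13] obtained stability for negative models from a bridging inequality between $v_n$ and the unknown $v$, and Yu [14] extended this to rewards of both signs. Peng, Stachurski and Yang [9] impose a stability condition on stationary strategies only. They obtain convergence from starting functions for which the iteration is monotone.

Some results that pass from stationary to arbitrary strategies are also known. Ornstein [8] gives one for unweighted nonnegative rewards, Veinott [11] for transience in finite models, and Hordijk [7] under compactness and continuity (see [6, remark 4.4]). Under assumptions of the last kind, Dufour and Prieto-Rumeau [5] characterize uniform tails of the lifetime by compactness of the occupation measures. I know of no earlier result that identifies the weights for which $M$ can be replaced by $S$.

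A *weight* is a sequence $a$ with $a_0=1$ and $a_n\to\infty$ such that the numbers $\lambda_n:=\log(a_{n+1}/a_n)$ satisfy $1\ge\lambda_0\ge\lambda_1\ge\dots>0$. The essential requirement is log-concavity; $a_0=1$ and $\lambda_0\le1$ are normalizations. For measurable $c\ge0$ on $E\times A$ define

$$m_a^c(i,\sigma):=\sum_{n=0}^\infty a_n\mathbb E_{i,\sigma}c(X_n,Y_n),\qquad m_a^c(i):=\sup_{\sigma\in S}m_a^c(i,\sigma),$$

$$\tau_n^c(i):=\sup_{R\in M}\mathbb E_{i,R}\sum_{k\ge n}c(X_k,Y_k).$$

Our main result, theorem 3.2, shows that **$m_a^{|r|}<\infty$ guarantees stability if and only if**

$$\sum_{n=0}^\infty\Big(\log\frac{a_{n+1}}{a_n}\Big)^{3/2}=\infty .\tag{G}$$

For $a_n=\exp(n^\alpha)$ the condition is $\alpha\ge1/3$. Gains and losses may also be given different weights. It is then necessary and sufficient that one of the two satisfies (G), and the stable models obtained in this way need not be strongly convergent.

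Randomized strategies cannot be left out of $S$, as an example from [6] shows.

**Counterexample 1.1.** In state 1 one may wait, with reward 0, or receive 2 and move to state 2. In state 2 one loses 1 and the process ends. Pure stationary strategies receive nothing after time 1, so their moments are bounded for every weight. Yet $v_n(1)=2$ for $n\ge1$, and $v(1)=1$.

Section 2 bounds the tails of all Markov strategies by the moments of stationary ones. Section 3 gives a stability theorem that contains the one of [6], followed by the main result. Section 4 constructs a model showing that both (G) and the rate are sharp. Section 5 determines when even the supremum over $S$ can be dropped.

We end this section with some notation for weights. The rate of convergence will be expressed by the nondecreasing function

$$\Phi(n)=\Phi_a(n):=\inf_{m\ge0}\Big\{\sum_{k<m}\lambda_k^{3/2}+n\lambda_m\Big\}.$$

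For each $m$ we have $\Phi(n)\ge\min\{\sum_{k<m}\lambda_k^{3/2},\,n\lambda_m\}$. If (G) fails, then $\lambda_m\to0$ and $\Phi(n)\le\sum_k\lambda_k^{3/2}$. So $\Phi(n)\to\infty$ under (G), and $\Phi$ is bounded otherwise.

Define the nonincreasing function $\Lambda:[0,\infty)\to(0,1]$ by $\Lambda(t):=\lambda_m$ for $\log a_m\le t<\log a_{m+1}$. For all $t\ge0$ the definitions give

$$\int_0^{\log a_m}\sqrt\Lambda=\sum_{k<m}\lambda_k^{3/2},\qquad \int_0^t\sqrt\Lambda+n\Lambda(t)\ge\Phi(n),\tag{1.3}$$

$$\log a_n\le t+n\Lambda(t),\qquad a_{m+n}\le a_ma_n .\tag{1.4}$$

## 2. Stationary Strategies and Strong Convergence

Fix a weight $a$, a function $c\ge0$ and an initial state $i$. Given a Markov strategy that collects $c$ late, we shall construct a stationary strategy with a large moment.

Forming a stationary strategy from state-action frequencies is standard; see Altman [2]. Here the frequencies are taken only over the paths that produce the late reward. The entropy used below is of the kind introduced by Donsker and Varadhan [4]. The estimate for logarithmic increments follows an idea of Moser [15], and $\int\sqrt\Lambda$ is an analogue of Agmon's distance [1].

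Add a symbol $\partial$. A *step* is a triple $e=(x,y,x')\in E\times A\times(E\cup\{\partial\})$. Put $p(e):=p(x'|x,y)$ if $x'\in E$, and $p(e):=c(x,y)$ if $x'=\partial$. A *path from $x$* is a sequence $\gamma=(e_0,\dots,e_k)$ of steps $e_l=(x_l,y_l,x_{l+1})$ with $x_0=x$, $x_{k+1}=\partial$ and all $p(e_l)>0$. Write

$$|\gamma|:=k,\qquad p(\gamma):=\prod_{l=0}^kp(e_l),\qquad\sigma(\gamma):=\prod_{l=0}^k\sigma(\{y_l\}|x_l).$$

The path *follows* $R=(f_0,f_1,\dots)$ if $y_l=f_l(x_l)$ for all $l$. Thus $\mathbb E_{i,R}c(X_k,Y_k)$ is the sum of $p(\gamma)$ over the paths from $i$ that follow $R$ and have $|\gamma|=k$.

Let $Q$ be a probability with finite support on the paths from $i$. Let $F(e)$ be the expected number of occurrences of $e$ under $Q$, and put $F(x,y):=\sum_{x'}F(x,y,x')$ and $F(x):=\sum_yF(x,y)$. Define

$$I(Q):=\sum_{e=(x,y,x'):\,F(e)>0}F(e)\log\frac{F(e)}{F(x,y)\,p(e)} .$$

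By the log-sum inequality, $I$ is convex in $Q$.

Let $\sigma_Q\in S$ choose $y$ in $x$ with probability $F(x,y)/F(x)$ if $F(x)>0$, and let it be arbitrary elsewhere. Let $\Gamma_x$ be the set of all paths from $x$ that use only steps with $F(e)>0$. Then

$$\mu(Q):=\sum_{\gamma\in\Gamma_i}a_{|\gamma|}\,\sigma_Q(\gamma)\,p(\gamma)\le m_a^c(i,\sigma_Q).$$

**Lemma 2.1.** *Suppose $\tau_n^c(i)>h>0$. Then there are $R\in M$ and a probability $Q$ with $I(Q)\le-\log h$, carried by finitely many paths from $i$ that follow $R$ and satisfy $|\gamma|\ge n$ and $Q(\gamma)\le p(\gamma)/h$.*

**Proof.** Choose $R$ and finitely many paths following $R$, with $|\gamma|\ge n$, for which $H:=\sum p(\gamma)\ge h$. Put $Q(\gamma):=p(\gamma)/H$ on these paths.

For a sequence of steps $\omega$, let $Q[\omega]$ be the probability that the path begins with $\omega$. Writing $Q(\gamma)$ as a product of conditional probabilities gives

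$$-\log H=\sum_\gamma Q(\gamma)\log\frac{Q(\gamma)}{p(\gamma)}=\sum_{\omega,e}Q[\omega e]\log\frac{Q[\omega e]}{Q[\omega]\,p(e)},$$

where $\omega$ runs through the proper initial segments, the empty one included.

Since $R$ is pure, $\omega$ determines the state and action with which the next step begins. Fix $e=(x,y,x')$ and sum over those $\omega$ for which this pair is $(x,y)$. Then $\sum Q[\omega e]=F(e)$ and $\sum Q[\omega]=F(x,y)$. The log-sum inequality gives $-\log H\ge I(Q)$. $\square$

**Lemma 2.2.** *For every probability $Q$ with finite support on the paths from $i$,*

$$\frac1{45}\sum_\gamma Q(\gamma)\,\Phi(|\gamma|)\le I(Q)+\log\big(3\mu(Q)\big).$$

**Proof.** We may assume $\mu(Q)<\infty$. Write $\sigma=\sigma_Q$. Only the finitely many states and steps with $F>0$ are considered.

*Part (i): an identity.* For $\theta\in\{0,\frac12,1\}$ put

$$u_\theta(x):=\sum_{\gamma\in\Gamma_x}a_{|\gamma|+1}^{\theta}\,\sigma(\gamma)p(\gamma),\qquad u_\theta(\partial):=1 .$$

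We have $\log u_\theta(i)\le1+\log\mu(Q)$. Each $x$ lies on a path in $\Gamma_i$, so $0<u_\theta(x)<\infty$. Splitting off the first step gives

$$\sum_{e=(x,y,x')}\frac{F(x,y)}{F(x)}\,p(e)\,u_\theta(x')=\sum_{\gamma\in\Gamma_x}a_{|\gamma|}^\theta\,\sigma(\gamma)p(\gamma)=:(1-\kappa_\theta(x))\,u_\theta(x),\tag{2.1}$$

where $x$ is fixed in the first sum and $\kappa_\theta\ge0$. For $e=(x,y,x')$ let

$$D_\theta(e):=\log\frac{F(x,y)\,p(e)\,u_\theta(x')}{F(e)\,u_\theta(x)} .$$

By (2.1),

$$\sum_eF(e)\big(\exp D_\theta(e)-1\big)=-\sum_xF(x)\kappa_\theta(x).$$

The increments of $\log u_\theta$ telescope along each path, so

$$\sum_eF(e)D_\theta(e)=-I(Q)-\log u_\theta(i).$$

With $\psi(d):=\exp(d)-1-d\ge0$, subtraction yields

$$\sum_eF(e)\,\psi(D_\theta(e))+\sum_xF(x)\,\kappa_\theta(x)=I(Q)+\log u_\theta(i).$$

Add these three identities and discard some nonnegative terms. This gives

$$\sum_\gamma Q(\gamma)\,\mathcal E(\gamma)\le3\big(I(Q)+1+\log\mu(Q)\big),\tag{2.2}$$

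where

$$\mathcal E(\gamma):=\sum_{l=0}^{|\gamma|}\big[\psi(D_0(e_l))+\psi(D_1(e_l))+\kappa_{1/2}(x_l)\big].$$

*Part (ii): a lower bound for $\kappa_{1/2}$.* Put $t(x):=2+2\log(u_1(x)/u_0(x))$, so that $t(x)\ge2=t(\partial)$. We show that

$$\kappa_{1/2}(x)\ge\Lambda(t(x))/8 .\tag{2.3}$$

Fix $x$ and write $t=t(x)$. Let $\nu$ denote expectation for the probability $\sigma(\gamma)p(\gamma)/u_0(x)$ on $\Gamma_x$, and let $T:=|\gamma|+1$. Then

$$\nu[a_T]=\exp(t/2-1),\qquad\kappa_{1/2}(x)=\frac{\nu[\sqrt{a_T}-\sqrt{a_{T-1}}\,]}{\nu[\sqrt{a_T}\,]}.$$

On the event $\log a_T>t$ we have $\sqrt{a_T}\le a_T\exp(-t/2)$. This event therefore contributes at most $\exp(-1)$ to $\nu[\sqrt{a_T}\,]$. As $\nu[\sqrt{a_T}\,]\ge1$, its complement contributes at least half.

On the complement $\lambda_{T-1}\ge\Lambda(t)$, and hence

$$\sqrt{a_T}-\sqrt{a_{T-1}}=\sqrt{a_T}\,\big(1-\exp(-\lambda_{T-1}/2)\big)\ge\sqrt{a_T}\,\Lambda(t)/4 .$$

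This proves (2.3).

*Part (iii): a lower bound for $\mathcal E$.* For $\zeta>-1$, the tangent to the exponential function at $\log(1+\zeta)$ gives

$$\exp(d)\ge(1+\zeta)\big(1+d-\log(1+\zeta)\big)\ge(1+\zeta)(1+d-\zeta).$$

Thus $\psi(d)\ge\zeta d-\zeta^2$. Using this for both signs of $\zeta$, we find

$$\psi(d)+\psi(d')\ge\zeta|d-d'|-2\zeta^2\qquad(0\le\zeta<1).$$

Take a path in the support of $Q$, with $|\gamma|=k$, and write $t_l:=t(x_l)$. We have $D_0(e_l)-D_1(e_l)=(t_l-t_{l+1})/2$. Apply the last inequality with $\zeta=\frac16\sqrt{\Lambda(t_{l+1})}$. Together with (2.3) and $\Lambda\le1$, this gives

$$\mathcal E(\gamma)\ge\frac1{12}\sum_{l=0}^k\sqrt{\Lambda(t_{l+1})}\,|t_l-t_{l+1}|+\Big(\frac18-\frac1{18}\Big)\sum_{l=0}^k\Lambda(t_l)-\frac1{18}.$$

Let $t^*:=\max_lt_l$. Since $t_{k+1}=2$, the descending steps cover the interval $(2,t^*)$. Since $\Lambda$ is nonincreasing, the first sum is at least $\int_2^{t^*}\sqrt\Lambda$ and the second is at least $k\Lambda(t^*)$. By (1.3),

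$$\mathcal E(\gamma)\ge\frac{\Phi(k)-2}{15}-\frac1{18}\ge\frac{\Phi(k)}{15}-\frac15 .$$

Insert this in (2.2), divide by 3, and use $16/15<\log3$. $\square$

**Theorem 2.3.** *For every weight $a$, every $c\ge0$, every $i\in E$ and every $n\ge0$,*

$$\tau_n^c(i)\le3\,m_a^c(i)\exp\big(-\Phi_a(n)/45\big).$$

**Proof.** For $0<h<\tau_n^c(i)$ take $Q$ from lemma 2.1. Lemma 2.2 gives $\Phi(n)/45\le-\log h+\log(3m_a^c(i))$. Let $h\uparrow\tau_n^c(i)$. $\square$

The inequality concerns one initial state at a time, so the weight may depend on that state.

**Corollary 2.4.** *Let $m_a^{|r|}<\infty$. Then the model is convergent. Under (G) it is strongly convergent. If $\Phi_a(n)/\log n\to\infty$, it has Liapunov functions of every order in the sense of [6].*

**Proof.** The first statement is the case $n=0$ of theorem 2.3. The second follows from $\tau_n^{|r|}\to0$ and [6, theorem 2.4]. In the third case, for every $k$,

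$$\sup_{R\in M}\sum_n(n+1)^k\,\mathbb E_R|r(X_n,Y_n)|\le\sum_n(n+1)^k\tau_n^{|r|}<\infty .$$

By [6, corollary 3.4], finiteness of these moments gives Liapunov functions of all orders. $\square$

## 3. Stationary Strategies and Successive Approximations

Condition (1.2) excludes both late gains and late losses for all Markov strategies. We first show that, once late gains are excluded, late losses need only be excluded for pure stationary strategies. The proof passes through the discounted model, a device also used in [6, theorem 7.3].

For $0\le k\le\infty$ write $V_k(R):=\mathbb E_R\sum_{l<k}r(X_l,Y_l)$, and define

$$g_k:=\sup_{R\in M}\,\sup_{m\ge k}\big(V_m(R)-V_k(R)\big),\qquad h_k:=\sup_f\big(V_k(f)-V_\infty(f)\big)^+ .$$

The requirement $g_k\to0$ is a one-sided condition of the type used by Schäl [10].

**Theorem 3.1.** *A convergent model with $g_k\to0$ and $h_k\to0$ is stable.*

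**Proof.** For each $R$ we have $v_n\ge V_n(R)\to V_\infty(R)$, so $\liminf v_n\ge v$. It remains to show that $\bar v:=\limsup v_n\le v$. Note that $|V_k(R)|$, $g_k$ and $h_k$ are all at most $z$.

For $0<\beta<1$, the discounted return of $R$ is

$$V^\beta(R)=(1-\beta)\sum_{k\ge1}\beta^{k-1}V_k(R).$$

Let $v^\beta$ be its supremum over $M$. Fix an initial state and $\varepsilon>0$. For arbitrarily large $m$ there is an $R$ with $V_m(R)\ge\bar v-\varepsilon$ at that state. For this $R$ we have $V_k(R)\ge\bar v-\varepsilon-g_k$ whenever $k\le m$. Letting $m\to\infty$ and then $\varepsilon\to0$ gives

$$v^\beta\ge\bar v-(1-\beta)\sum_{k\ge1}\beta^{k-1}g_k .$$

By the optimality equation of the discounted model, there is a rule $f$ with $r_f+\beta P_fv^\beta\ge v^\beta-\varepsilon$ on $E$. Here $r_f$ and $P_f$ are the reward and transition matrix of $f$. Iterate this inequality, using $\beta^nP_f^n|v^\beta|\le\beta^nz\to0$. The result is $V^\beta(f)\ge v^\beta-\varepsilon/(1-\beta)$. Therefore

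$$v^\beta=\sup_fV^\beta(f)\le v+(1-\beta)\sum_{k\ge1}\beta^{k-1}h_k .$$

Combine the two estimates and let $\beta\uparrow1$. $\square$

Theorem 3.1 contains the stability theorem of [6]. Indeed, (1.2) implies $z<\infty$, because $|r|=2r^+-r$, and it implies $g_k,h_k\le w_a/a_k$.

The inclusion is strict. Replace the reward 2 in counterexample 1.1 by 0. Then $g_k=h_k=0$ for $k\ge2$, whereas (1.2) and both conditions of [6, theorem 2.5] fail.

In the main result the hypotheses involve stationary strategies only.

**Theorem 3.2.** *Let $a$ and $b$ be weights.*

*(i) If at least one of $a$ and $b$ satisfies (G), then every model with*

$$\sup_{\sigma\in S}\sum_na_n\mathbb E_\sigma r^+(X_n,Y_n)<\infty,\qquad\sup_{\sigma\in S}\sum_nb_n\mathbb E_\sigma r^-(X_n,Y_n)<\infty\tag{3.1}$$

*is stable.*

*(ii) If neither satisfies (G), there is a model with two actions and $|r|\le1$ that satisfies (3.1) and for which $v_n$ does not converge.*

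*(iii) If $m_a^{|r|}<\infty$, then*

$$|v_n^s-v|\le3\,m_a^{|r|}\exp\big(-\Phi_a(n)/45\big)+\sup_{R\in M}|\mathbb E_Rs(X_n)| .$$

*Conversely, for every weight $a$ there is a model with $m_a^{|r|}<\infty$ and a state $i$ such that $m_a^{|r|}(i)\le71$ and*

$$v_n(i)-v(i)\ge\exp\big(-10\,\Phi_a(n)-160\big)\qquad(n=2,4,6,\dots).$$

**Proof.** *Part (i).* Theorem 2.3 with $n=0$, applied to $r^+$ and to $r^-$, shows that $z<\infty$.

If $b$ satisfies (G), then $v_n-v\le\tau_n^{r^-}\to0$ by theorem 2.3. Together with $\liminf v_n\ge v$ this gives stability, as in [6, theorem 2.5].

If $a$ satisfies (G), then $g_k\le\tau_k^{r^+}\to0$ by theorem 2.3. Also $h_k\le m_b^{r^-}/b_k\to0$. So theorem 3.1 applies.

*Part (ii).* Form the weight whose $n$-th logarithmic increment is the larger of those of $a$ and $b$. It dominates both and violates (G), so its function $\Phi$ is bounded. For this weight, the model of theorem 4.1 below has the required properties.

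*Part (iii).* We have $|v_n-v|\le\tau_n^{|r|}$. Theorem 2.3 and (1.1) give the upper bound. The lower bound is in theorem 4.1. $\square$

For $a_n=\exp(n^\alpha)$ with $0<\alpha\le1$, the increment $\lambda_k$ has order $(k+1)^{\alpha-1}$. Minimizing over $m$ in the definition of $\Phi$ gives the following worst-case behaviour under $m_a^{|r|}<\infty$.

| Exponent | Order of $\Phi_a(n)$ | Worst-case error of $v_n$ |
|---|---|---|
| $\alpha<1/3$ | bounded | need not tend to $0$ |
| $\alpha=1/3$ | $\log n$ | $n^{-\Theta(1)}$ |
| $1/3<\alpha\le1$ | $n^{(3\alpha-1)/(\alpha+1)}$ | $\exp\big(-\Theta(n^{(3\alpha-1)/(\alpha+1)})\big)$ |

**Remark 3.3.** The order of the exponent in (iii) is exact, but the constants $1/45$ and $10$ have not been optimized. Also, (3.1) does not allow the cancellation between gains and losses that (1.2) permits. Such cancellation is covered by theorem 3.1.

## 4. A Ladder Model; Sharpness of the Growth Condition and of the Rate

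In the next model a controller who knows the time can climb a ladder and come back at a prescribed moment. A stationary controller must use the same probabilities on the way up as on the way down, which makes long excursions very unlikely to return.

Fix a weight $a$. For $k\ge1$ define

$$t_1:=0,\qquad t_{k+1}:=t_k+\sqrt{\Lambda(t_k)},\qquad d_k:=\sqrt{\Lambda(t_k)}+\frac3k,\qquad q_k:=\exp(-5d_k^2).$$

The sequence $d_k$ decreases, and

$$L_K:=\sum_{k<K}d_k\ge t_K+3\log K.\tag{4.1}$$

The states are $-1,0,1,2,\dots$.

- In a state $k\ge1$ there are two actions, both with reward 0. Action *up* leads to $k+1$ with probability $q_k$ and otherwise ends the process. Action *down* leads to $k-1$.
- In state $0$ the reward is $1$ and the next state is $-1$.
- In state $-1$ the reward is $-1$ and the process ends.

Thus $z\le2$, and $v(k)=0$ for $k\ge0$.

**Theorem 4.1.** *In this model:*

*(i) $m_a^{|r|}$ is finite everywhere, and $m_a^{|r|}(1)\le71$;*

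*(ii) $v_n(1)=0$ for odd $n$, and $v_n(1)\ge\exp(-10\,\Phi_a(n)-160)$ for even $n\ge2$.*

**Proof.** *Part (i).* We use exponential conjugation in the manner of Combes and Thomas [3]. Let $\sigma\in S$ choose *up* in state $k$ with probability $\sigma_k$. For $j\ge1$, let $T_j$ be the passage time from $j$ to $j-1$. A passage of length $\ell+1$ consists of a closed walk of length $\ell$ at $j$, staying in $\{j,j+1,\dots\}$, followed by one step down.

Consider the closed walks whose highest state is $K\ge j$. Such a walk crosses each rung equally often in both directions. Its probability is therefore the product, along the walk, of the entries of the symmetric matrix $J$ on $\{j,\dots,K\}$ given by

$$J_{k,k+1}=J_{k+1,k}:=\sqrt{\sigma_kq_k(1-\sigma_{k+1})}\qquad(j\le k<K),$$

with all other entries zero. For a real vector $\xi$,

$$2J_{k,k+1}|\xi_k\xi_{k+1}|\le\sqrt{q_k}\,\big[\sigma_k\xi_k^2+(1-\sigma_{k+1})\xi_{k+1}^2\big],$$

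and the square brackets sum to at most $\|\xi\|^2$.

Put $\eta:=\Lambda(t_K)\le d_K^2$ and $\delta:=1/(2K^2)$. Since $\cosh d\le\exp(d^2/2)$, we have for $k\le K$

$$\mathrm e^\eta\sqrt{q_k}\,\cosh d_k\le\exp(d_K^2-2d_k^2)\le\exp(-d_K^2)\le1-\delta .$$

Let $\Delta$ be the diagonal matrix with entries $\exp(L_k)$, and let $B:=\mathrm e^\eta\Delta J\Delta^{-1}$. The last two displays give

$$|\langle\xi,\mathrm e^\eta J\xi\rangle|\le(1-\delta)\|\xi\|^2,\qquad\langle\xi,B\xi\rangle\le(1-\delta)\|\xi\|^2 .$$

By the first inequality and the symmetry of $J$, the series $G:=\sum_\ell(\mathrm e^\eta J)^\ell$ converges. By the second, $\Delta G\Delta^{-1}=(\mathrm{Id}-B)^{-1}$ has norm at most $1/\delta$. Hence

$$G_{j,K}=G_{K,j}\le2K^2\exp(L_j-L_K).$$

Split each walk at its first visit to $K$. This shows that the sum of $\mathrm e^{\eta\ell}$ times the probability, over all walks considered, is at most $G_{j,K}G_{K,j}$. By (1.4) we have $a_{\ell+1}\le\exp(1+t_K+\eta\ell)$. Summing over $K$ and using (4.1), we obtain

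$$\mathbb E_{j,\sigma}[a_{T_j};\,T_j<\infty]\le\sum_{K\ge j}4K^4\exp(1+t_K+2L_j-2L_K)\le7\exp(1+2L_j).$$

Let $T$ be the time at which state $0$ is reached. The strong Markov property and $a_{m+n}\le a_ma_n$ give

$$m_a^{|r|}(j,\sigma)=\mathbb E_{j,\sigma}[a_T+a_{T+1};\,T<\infty]\le(1+\mathrm e)\prod_{k=1}^j7\exp(1+2L_k).$$

This bound does not depend on $\sigma$. For $j=1$ it equals $7\mathrm e(1+\mathrm e)<71$. Finiteness in states $0$ and $-1$ is clear.

*Part (ii).* From state 1, the $n$-stage return equals the probability of being in state $0$ at time $n-1$. By parity it vanishes for odd $n$. For $n=2m+2$, go up $m$ times and then down $m+1$ times. This gives

$$-\log v_n(1)\le5\sum_{k=1}^md_k^2\le10\sum_{k=1}^m\Lambda(t_k)+150 .$$

Fix $l\ge0$. The terms of the last sum with $t_k\ge\log a_l$ contribute at most $n\lambda_l$. The term $k=1$ is at most 1. For the remaining terms use

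$$\Lambda(t_k)\le\sqrt{\Lambda(t_k)}\,(t_k-t_{k-1})\le\int_{t_{k-1}}^{t_k}\sqrt\Lambda .$$

By (1.3) they contribute at most $\sum_{k<l}\lambda_k^{3/2}$. Taking the infimum over $l$ gives $\sum_{k=1}^m\Lambda(t_k)\le1+\Phi_a(n)$, which proves the bound. $\square$

**Remark 4.2.** For $a_n=\exp(n^\alpha)$ with $1/3\le\alpha<1$ we have $\Phi_a(n)=o(n^\alpha)$. The strategies in part (ii) then show that $w_a(1)=\infty$. So this stable model satisfies the stationary condition but violates (1.2) for the same weight.

## 5. Strong Convergence without a Uniform Bound

The supremum over $S$ cannot simply be omitted. In counterexample 1.1 each stationary strategy has geometrically decreasing rewards, so each has a finite moment for $a_n=\exp(n^{1/3})$. The difficulty is that one can return to state 1 at will. Under (G), this turns out to be the only obstruction.

Let $\rho(x)$ be the supremum, over all strategies, of the probability of returning to $x$ when starting in $x$.

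**Theorem 5.1.** *Let the model be convergent, let $a$ satisfy (G), and suppose that $m_a^{|r|}(i,\sigma)<\infty$ for each $i\in E$ and each $\sigma\in S$. Then $\tau_n^{|r|}\to0$ on $E$ if and only if $\rho(x)<1$ for every $x$ with $z(x)>0$. In that case the model is strongly convergent and stable.*

**Proof.** Take $c=|r|$. Suppose first that $\rho(x)=1$ and $z(x)>0$. Starting in $x$, one can return $n$ times with probability at least $1/2$ and then collect an expected absolute reward of at least $z(x)/2$. No strategy has a tail larger than $\tau_n^c$. Indeed, $\tau_n^c$ is the value of the $n$-stage problem with terminal reward $z$ and no other rewards [6, lemma 2.2]. So $\tau_n^c(x)\ge z(x)/4$ for all $n$.

Conversely, assume the condition on $\rho$, and suppose that $\tau_n^c(i)>h>0$ for all $n$. We construct a single stationary strategy with an infinite moment.

Let $Q_n$ be given by lemma 2.1, and let $F_n$ be its frequencies. If $z(x)>0$, the expected number of visits to $x$ is at most $1/(1-\rho(x))$ under every strategy. Since $Q_n(\gamma)\le p(\gamma)/h$, it follows that

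$$F_n(x)\le C(x):=\frac{z(x)}{h\,(1-\rho(x))}\qquad\text{for all }n,$$

where $C(x):=0$ if $z(x)=0$.

Put $\varepsilon_0:=1$. At stage $N=1,2,\dots$ put $\omega_N:=\varepsilon_{N-1}/2$, and use (G) to choose $n_N$ such that

$$(h/3)\exp\big(\omega_N\Phi(n_N)/45\big)>N.$$

Let $Q^{(N)}$ be the normalization of $\sum_{l\le N}\omega_lQ_{n_l}$, a measure of total mass at most 1. Let $G_N:=\sum_{l\le N}\omega_lF_{n_l}$. Convexity gives $I(Q^{(N)})\le-\log h$, so $\mu(Q^{(N)})>N$ by lemma 2.2.

Finitely many paths already contribute more than $N$ to $\mu(Q^{(N)})$. Choose $0<\varepsilon_N\le\varepsilon_{N-1}/2$ so small that they still do when each action probability $G_N(x,y)/G_N(x)$ is replaced by

$$\frac{G_N(x,y)}{G_N(x)+\varepsilon_NC(x)} .\tag{5.1}$$

This completes stage $N$.

Now put $G:=\sum_{l\ge1}\omega_lF_{n_l}$. Since $\sum_{l>N}\omega_l\le\varepsilon_N$, we have $G(x)\le G_N(x)+\varepsilon_NC(x)<\infty$. Let $\sigma\in S$ choose $y$ in $x$ with probability $G(x,y)/G(x)$ wherever $G(x)>0$. For each $N$ these probabilities are at least those in (5.1). Hence $m_a^c(i,\sigma)>N$ for all $N$, a contradiction.

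The last assertion follows from $|v_n-v|\le\tau_n^{|r|}$ and [6, theorem 2.4]. $\square$

Condition (G) is needed here too. In the ladder model a return to $k\ge1$ requires a successful step up from $k$ or from $k-1$, so $\rho<1$ everywhere. Yet that model is unstable whenever (G) fails.
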